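# Neural Collapse Generalizes at an Exact Rate That Does Not Depend on Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifiers trained on long-tailed data are often corrected by moving their decision boundaries. Hasegawa and Sato justify one such correction by bounding the probability that a test feature lies at angle at least $\theta$ from its collapsed class mean. For $n$ samples, depth $q$, last-layer rank $r$ and normalized weight norm $\Lambda$, their bound is $\tilde O(r\sqrt q\,\Lambda/(\theta\sqrt n))$. How far can it be improved? We answer in two steps. First, we show that at a fixed angle the worst-case probability is

$$\Big\lfloor \frac{(\Lambda-1)^2}{\sin^2\theta}\Big\rfloor\frac{\log n}{n}+O\Big(\frac{\log\log n}{n}\Big).$$

The upper bound holds at every depth, width and rank, and it needs a Frobenius constraint only on the input layer. Two ReLU units attain it. Second, we show that rank determines when a guarantee first becomes possible: the angular spread of test features is $\tilde\Theta(\Lambda\sqrt{r/n})$ in the worst case. Without a rank constraint, two-layer networks can require $\exp(\Omega((\Lambda/\tan\theta)^{4/5}))$ samples.

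## 1 Introduction

In long-tailed recognition, most classes have few training samples. A network can map all training samples of such a class to one point and still scatter its test samples. Multiplicative logit adjustment (MLA) (Kim & Kim, 2020) compensates by giving rare classes wider decision regions.

Hasegawa & Sato (2024) explain MLA through neural collapse (NC) (Papyan et al., 2020). Their argument rests on the *angular bound probability*, a guarantee on how often a test feature falls within a given angle of its class mean. Their estimate of it approaches one at rate $\tilde O(n^{-1/2})$ and deteriorates with depth and with the rank of the last layer. They assume that this rank is small, and their experiments lead them to suggest that the true spread has a smaller order. This leaves a basic question.

> What is the best angular bound probability that collapse and norm constraints can guarantee?

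**Contribution.** We give upper bounds and examples that match them.

- We determine the worst-case probability at a fixed angle, including its leading constant (Section 4.2).
- We show that the factor $r$ in the angular spread can be replaced by $\sqrt r$. Neither this power nor the power $n^{-1/2}$ can be improved (Section 4.3).
- We show that the low-rank assumption is needed for polynomial sample complexity, although rank is absent from the leading constant (Section 4.3).

## 2 Related Work

**Neural Collapse.** Galanti et al. (2022) bound test variability by training variability plus Rademacher terms, and Hasegawa & Sato (2024) adapt this approach to angles. Hui et al. (2022) observe that collapse on training data need not extend to test data. Luthra et al. (2026) obtain a sharp error constant when the population variance of the features is given. We start from the training sample alone.

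**Norm-Based Generalization.** The Rademacher bound of Golowich et al. (2018), combined with optimistic rates (Srebro et al., 2010), gives interpolating networks the rate $\mathrm{polylog}(n)/n$. The coefficient grows with depth and, for vector outputs, with rank. Our Eq. (1) is an instance of this known method. Magen & Shamir (2023) study Lipschitz functions of a Frobenius-bounded linear map and show that their sample complexity is exponential in the squared norm-to-margin ratio. We find that the coefficient of $\log n/n$ for such functions is only that squared ratio. For halfspaces, margin bounds are known up to constant factors (Grønlund et al., 2020; Larsen & Schalburg, 2025). A particular algorithm can avoid the logarithm (Hanneke & Kontorovich, 2026).

**Sharp Constants and Containers.** Komlós et al. (1992) bound the leading constant for random $\varepsilon$-nets by the VC dimension, using a long ghost sample. We use their device inside a small set that contains most of the deviating points. Finding such a set from a few witnesses is the idea of the container method (Balogh et al., 2015; Saxton & Thomason, 2015). Our containers come from a decomposition into pieces of small covariance, in the spirit of Eldan (2020). Our first lower bound uses the standard coupon-collector construction (see Auer & Ortner, 2007).

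## 3 Preliminaries

Fix one class. Its distribution $P$ is supported on the unit ball of $\mathbb R^p$, and its training sample is $S\sim P^n$ with $n\ge2$. A feature map $f$ *collapses* $S$ to $\mu\neq0$ if $f(x)=\mu$ for all $x\in S$. Rescaling $f$ preserves angles, so we take $\|\mu\|=1$. We set $\angle(0,\mu)=\pi/2$.

Throughout, $\Lambda\ge1$ and $0<\theta<\pi/2$. Logarithms are natural, and $c,C$ denote positive absolute constants.

A ReLU feature map of depth $q\ge2$ is

$$f(x)=W^1\big[W^2\cdots[W^qx]_+\cdots\big]_+ .$$

Let $\mathcal F_{q,r}(\Lambda)$ consist of these maps, of any widths, with

$$\operatorname{rank}W^1\le r,\qquad \|W^1\|_2\prod_{l=2}^q\|W^l\|_F\le\Lambda .$$

This is the class in Appendix C.2 of Hasegawa & Sato (2024). In their notation, $\Lambda=\|W^1\|_2M\sup_x\|x\|/\|\mu\|$.

Let $\mathcal G(\Lambda)$ consist of all maps into Euclidean spaces with $f(0)=0$ and

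$$\|f(x)-f(x')\|\le\|W(x-x')\|\quad\text{for all }x,x',$$

for some matrix $W$ with $\|W\|_F\le\Lambda$. It contains every ReLU map with $\|W^q\|_F\prod_{l<q}\|W^l\|_2\le\Lambda$. In particular, it contains every $\mathcal F_{q,r}(\Lambda)$.

## 4 Main Analysis

Section 4.1 defines the quantity we study. Section 4.2 determines it at a fixed angle, and Section 4.3 treats its dependence on rank. Section 4.4 returns to MLA. All proofs are in Appendix A.

### 4.1 Preliminaries: Escape Probability

**Definition 1 (Escape probability).** For a class $\mathcal F$ of feature maps,

$$E_n(\mathcal F,\theta)=\sup_{p,P}\ \mathbb E_{S\sim P^n}\ \sup_{f,\mu}\ P\big(\angle(f(x),\mu)\ge\theta\big).$$

The inner supremum is over $f\in\mathcal F$ that collapse $S$ to a unit vector $\mu$, and it is zero if there are none. The expectation is an outer expectation where necessary.

Thus $1-E_n$ is the best angular bound probability, over the sample and the test point, that is valid for all distributions and all collapsed maps in $\mathcal F$. The bound of Hasegawa & Sato (2024) reads $E_n(\mathcal F_{q,r}(\Lambda),\theta)=\tilde O(r\sqrt q\,\Lambda/(\theta\sqrt n))$.

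### 4.2 The Exact Escape Probability at a Fixed Angle

**Proposition 1.** *Let $s=\lfloor(\Lambda-1)^2/\sin^2\theta\rfloor$. Every class with $\mathcal F_{2,2}(\Lambda)\subseteq\mathcal F\subseteq\mathcal G(\Lambda)$ satisfies*

$$E_n(\mathcal F,\theta)=\frac{s\log n+O(\log\log n)}{n}\qquad(n\to\infty),$$

*where the implied constant depends only on $\Lambda$ and $\theta$. The same formula holds for ReLU maps of any fixed depth $q\ge 2$ under the constraint $\|W^q\|_F\prod_{l<q}\|W^l\|_2\le\Lambda$.*

*For $\mathcal F_{q,r}(\Lambda)$ with $q\ge3$ and $r\ge2$, the upper bound holds as stated. The lower bound holds with $s$ replaced by $s_q=\lfloor(\Lambda^{2/q}-1)^q/\sin^2\theta\rfloor$.*

For fixed $q$, we have $s_q/s\to1$ as $\Lambda\to\infty$.

The constant has a geometric meaning. A collapsed map must send the center of any sufficiently heavy, low-covariance part of $P$ close to $\mu$. Producing $\mu$ at such a center, and deviations of length $\sin\theta$ in $j$ orthogonal directions, requires norm $1+\sqrt j\sin\theta$. So at most $s$ directions are available, and choosing each from the data contributes $\log n$. The upper layers can then produce deviations essentially only on a set of mass $O(\log n/n)$. Their complexity therefore multiplies $\log\log n$ instead of $\log n$.

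The upper bound tolerates inexact collapse. If the training features are within distance $\rho<\sin\theta$ of $\mu$, it holds with $s=\lfloor(\Lambda-1+\rho)^2/(\sin\theta-\rho)^2\rfloor$. The lower bound also survives full NC with $K$ classes on a simplex equiangular tight frame, if $\Lambda^2$ is increased to $\frac K{K-1}(\Lambda^2+K-1)$.

### 4.3 Rank Determines When the Guarantee Begins

Write $\chi=\Lambda^2/\sin^2\theta$.

**Proposition 2.** *For all $n,q\ge2$ and $r\ge1$,*

$$nE_n(\mathcal F_{q,r}(\Lambda),\theta)\le Cqr\chi\log^2(2n\chi).\tag{1}$$

*Moreover, for $0<\xi\le1$ and $\bar\chi=\chi/\xi^2$,*

$$nE_n(\mathcal F_{q,r}(\Lambda),\theta)\le(1+\xi)\chi\log n+Cqr\bar\chi\,\big[\bar\chi\log(2\bar\chi)+\log(qr\log 3n)\big]^2.\tag{2}$$

In Eq. (2), rank and depth enter only through an additive term. The next result shows that a term nearly linear in $r$ is necessary.

**Proposition 3.** *Let $q,r\ge2$ and $\Lambda\ge2^{q/2}$. Suppose an integer $N$ with $2\le N\le n$ satisfies*

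$$\Big\lceil\frac N{r-1}\Big\rceil(C\log N)^{q+1/2}\le\frac{\Lambda^2}{\tan^2\theta}.\tag{3}$$

*Then $E_n(\mathcal F_{q,r}(\Lambda),\theta)\ge N/(4n)$. Input dimension $O(\log N)$ suffices.*

Take $N=n$ and $2\le r\le n$. On average, a quarter of the test features can escape the cone with

$$\tan\theta=\frac{\Lambda\sqrt{r/n}}{(C\log n)^{q/2+1/4}}.$$

By Eq. (1), fewer than a quarter escape once $\sin\theta\ge C\Lambda\sqrt{qr/n}\,\log n$. At fixed depth and small angles, the worst-case spread is therefore $\tilde\Theta(\Lambda\sqrt{r/n})$. In particular, the faster order suggested in Section 5.4 of Hasegawa & Sato (2024) cannot follow from their assumptions.

Now take $q=2$, $N=n$ and $r=n+1$. The escape probability stays at least $1/4$ for all $n\le\exp(c(\Lambda/\tan\theta)^{4/5})$. Unrestricted rank can thus postpone the rate of Proposition 1 for superpolynomially many samples.

### 4.4 Discussion: Consequences for MLA

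Dropping the floor, the leading term for class $k$ is $c_k/\sin^2\theta$, where $c_k=(\Lambda_k-1)^2\log n_k/n_k$. In the many-class limit, the two angles at a pairwise boundary sum to $\pi/2$. Equalizing the two leading terms gives $\tan\theta_{k,k'}=(c_k/c_{k'})^{1/2}$. Minimizing their sum gives $\tan\theta_{k,k'}=(c_k/c_{k'})^{1/4}$.

MLA with factors $\kappa_k$ has $\tan\theta_{k,k'}=\kappa_k/\kappa_{k'}$. Under either criterion it therefore matches all pairwise angles at once, without the rational approximation of the tangent used by Hasegawa & Sato (2024). This calculation concerns only the leading terms of the per-class guarantees. It is not an optimality theorem for classification error.

## 5 Conclusion

We determined the leading term of the worst-case probability that a test feature escapes from a collapsed class mean. We also determined the worst-case angular spread up to logarithmic factors. Rank does not affect the first quantity and enters the second as $\sqrt r$.

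One limitation is that our lower bounds, like the guarantee they address, range over all collapsed networks and all distributions. A particular training algorithm may do better. For products of Frobenius norms at depth three or more, we locate the constant only between $s_q$ and $s$. We also do not know whether the exponent $4/5$ is optimal.

## A Proof

Appendix A.1 proves five lemmas about scalar functions. Appendix A.2 derives the propositions.

### A.1 Lemmas

Fix $b\in[0,1]$ and $t\in(0,1]$. Let $\mathcal U$ be a class of functions $u$ from the unit ball to $[0,1]$. Assume that for each $u$ there is a matrix $W$ with

$$u(0)\ge b,\qquad |u(x)-u(x')|\le\|W(x-x')\|,\qquad\|W\|_F\le\Lambda.\tag{4}$$

Fix an integer $s\ge0$ and $0<\eta\le t/8$ such that

$$b+(t-8\eta)\sqrt{s+1}\ge\Lambda.\tag{5}$$

Define

$$\lambda=\frac{\eta^2}{15\Lambda^2},\qquad\Gamma=2(s+1)\Big(\frac{5\Lambda}\eta\Big)^{s+1}e^{1/\lambda}.$$

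Let $H(m)$ be the largest log covering number of $\mathcal U$ on at most $m$ points, in the maximum norm at radius $\eta/4$.

In Lemmas 1–3, $P$ has finite support, and all sets of inputs are subsets of that support. For a nonempty set $B$ and a point $a$ of the unit ball, call $(B,a)$ *flat* if

$$\mathbb E\big[(x-a)(x-a)^\top\mid x\in B\big]\preceq5\lambda I,\qquad|\langle a,x-a\rangle|\le\lambda\quad\text{for all }x\in B.$$

**Lemma 1.** *Every nonempty set $A$ admits a flat pair $(B,a)$ with $B\subseteq A$, $a\in\operatorname{conv}A$ and $P(B)\ge\frac12e^{-1/\lambda}P(A)$.*

*Proof.* Write $a_D=\mathbb E[x\mid x\in D]$. Choose a nonempty $D\subseteq A$ maximizing $\|a_D\|^2+\lambda\log P(D)$, and put $a=a_D$. Comparison with $A$ gives $P(D)\ge e^{-1/\lambda}P(A)$. For nonempty $D'\subseteq D$ with $\tau=P(D'\mid D)$, maximality gives

$$\|a_{D'}-a\|^2+2\langle a,a_{D'}-a\rangle\le\lambda\log(1/\tau).\tag{6}$$

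The variable $\langle a,x-a\rangle$ has mean zero on $D$. Unless it vanishes identically, apply Eq. (6) to the set $D'$ where it is positive. This gives

$$\mathbb E\big[\,|\langle a,x-a\rangle|\ \big|\ D\big]=2\tau\langle a,a_{D'}-a\rangle\le\lambda\tau\log(1/\tau)\le\lambda/2.$$

Hence $B=\{x\in D:|\langle a,x-a\rangle|\le\lambda\}$ has $P(B\mid D)\ge1/2$.

For a unit vector $v$ and $z>0$, apply Eq. (6) to $D'=\{x\in B:\langle v,x-a\rangle\ge z\}$ when this set is nonempty. We obtain $z^2-2\lambda\le\lambda\log(1/\tau)$. Using both $v$ and $-v$,

$$P\big(\langle v,x-a\rangle^2\ge y\mid B\big)\le\min\{1,4e^{2-y/\lambda}\}.$$

The integral over $y>0$ is $(3+\log4)\lambda\le5\lambda$. ∎

**Lemma 2 (Containers).** *For every $\varepsilon>0$ there is a random set $Z$, always satisfying $P(Z)\le\Gamma\varepsilon$, with the following property. For every $u\in\mathcal U$ with $P(u\ge\eta)\le\varepsilon/2$,*

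$$\Pr_Z\Big[P\big(\{u\ge t-\eta\}\setminus Z\big)\le1/n\Big]\ge n^{-s}.$$

*Proof.* **Anchors.** Call $a$ an *anchor* if some flat pair $(B,a)$ has $P(B)\ge\varepsilon$. The anchors form a compact set. Let $a_*$ be an anchor of least norm, or $0$ if there is none.

Let $u$ be as in the statement, with matrix $W$. For such a pair,

$$\mathbb E\big[\|W(x-a)\|^2\mid B\big]\le5\lambda\Lambda^2=\eta^2/3.$$

So $\|W(x-a)\|>\eta$ on at most a third of the mass of $B$, while $u\ge\eta$ on at most half. Some point of $B$ avoids both events. By Eq. (4),

$$u(a)\le2\eta\quad\text{for every anchor }a.\tag{7}$$

**Decomposition for a subspace.** Let $U$ be a subspace of dimension at most $s+1$. By the volumetric covering bound, the support splits into at most $(5\Lambda/\eta)^{s+1}$ cells whose projections onto $U$ have diameter at most $\eta/\Lambda$.

In each cell, repeatedly remove the set given by Lemma 1 while the remaining mass is at least $2e^{1/\lambda}\varepsilon$. Each removed set has mass at least $\varepsilon$. Let $Z(U)$ be the union of the remainders. Then $P(Z(U))\le\Gamma\varepsilon/(s+1)$. We fix these choices independently of $u$.

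Every $x\notin Z(U)$ lies in a removed set, whose anchor $a$ is in the convex hull of the cell of $x$. Let $\delta_U(x)$ be the projection of $x-a$ onto $U^\perp$. Flatness and the choice of $a_*$ give

$$\|\delta_U(x)\|^2\le\|x\|^2-\|a\|^2-2\langle a,x-a\rangle\le1-\|a_*\|^2+2\lambda.\tag{8}$$

The component of $x-a$ in $U$ has norm at most $\eta/\Lambda$. If $u(x)\ge t-\eta$, Eqs. (4) and (7) therefore give

$$\|W\delta_U(x)\|\ge\|W(x-a)\|-\eta\ge t-4\eta.\tag{9}$$

**Construction of $Z$.** Draw $z_1,\dots,z_s$ independently from $P$, and put $U_0=\operatorname{span}(a_*)$. If $z_j\in Z(U_{j-1})$, let $U_j=U_{j-1}$. Otherwise let $U_j$ be the span of $U_{j-1}$ and $\delta_j=\delta_{U_{j-1}}(z_j)$. Set $Z=\bigcup_{j=0}^sZ(U_j)$, so that $P(Z)\le\Gamma\varepsilon$.

**Success probability.** Let $A=\{u\ge t-\eta\}$, and call $U$ *good* if $P(A\setminus Z(U))\le1/n$. Say that step $j$ succeeds if one of $U_0,\dots,U_{j-1}$ is good, or if $z_j\in A\setminus Z(U_{j-1})$. Given the past, each step succeeds with probability at least $1/n$. It remains to show that some $U_j$ is good whenever all $s$ steps succeed.

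Suppose none is. Then $z_j\in A\setminus Z(U_{j-1})$ for every $j\le s$. We can also choose $z_{s+1}\in A\setminus Z(U_s)$ and put $\delta_{s+1}=\delta_{U_s}(z_{s+1})$. In particular, anchors exist.

The vectors $a_*,\delta_1,\dots,\delta_{s+1}$ are mutually orthogonal. Write hats for their normalizations, with $\hat0=0$. By Eq. (8) and Cauchy–Schwarz,

$$
\begin{aligned}
\|Wa_*\|+\Big(\sum_j\|W\delta_j\|^2\Big)^{1/2}
&\le\|a_*\|\,\|W\hat a_*\|+\sqrt{1-\|a_*\|^2+2\lambda}\,\Big(\sum_j\|W\hat\delta_j\|^2\Big)^{1/2}\\
&\le\sqrt{1+2\lambda}\,\|W\|_F\le\Lambda+\eta .
\end{aligned}
$$

On the other hand, $\|Wa_*\|\ge u(0)-u(a_*)\ge b-2\eta$. Together with Eq. (9), this yields $b+(t-7\eta)\sqrt{s+1}\le\Lambda$, contradicting Eq. (5). ∎

Call $u$ *consistent* if $u\le\eta/4$ on $S$. Say that a set $Z$ *fails at level $y$* if some consistent $u\in\mathcal U$ has $P(Z\cap\{u\ge\eta\})\ge y/n$.

**Lemma 3.** *Let $Z$ be fixed, and let $y\ge1$ and $m\ge\max\{y,16ynP(Z)\}$ be integers. Then $Z$ fails at level $y$ with probability at most $6e^{H(m)-y}$.*

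*Proof.* Draw $yn$ additional points. If $Z$ fails, fix a witness $u$. The number of additional points in $Z\cap\{u\ge\eta\}$ is binomial with mean at least $y^2$. A binomial variable is at least the floor of its mean with probability at least $1/2$ (Kaas & Buhrman, 1980). So the failure probability is at most $2\Pr(F)$, where $F$ is the event that some consistent $u$ has at least $y^2$ such points.

The number of all $(y+1)n$ points that lie in $Z$ has mean at most $m/8$. It exceeds $m$ with probability at most $(e/8)^m\le e^{-y}$.

Otherwise, condition on the pooled points, so that $S$ is a uniformly random choice of $n$ of them. Cover $\mathcal U$ on the pooled points in $Z$ by at most $e^{H(m)}$ vectors. On $F$, one of these vectors exceeds $\eta/2$ at $y^2$ or more indices, none of them assigned to $S$. For a fixed vector, this has probability at most

$$\Big(\frac y{y+1}\Big)^{y^2}\le e^{1/2-y}.$$

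The failure probability is thus at most $2(1+e^{1/2})e^{H(m)-y}$. ∎

**Lemma 4.** *Let $P$ be any distribution on the unit ball. Put*

$$y_0=\lceil H(16n^2)+\log 6n\rceil,\qquad m_1=\lceil32\Gamma y_0^2\rceil.$$

*Then*

$$n\,\mathbb E_S\sup_{u\in\mathcal U,\ u|_S=0}P(u\ge t)\le\min\{y_0+1,\ s\log n+H(m_1)+6\}.$$

*Proof.* Round the inputs to a finite $\eta/(4\Lambda)$-net of the ball. Each $u$ changes by at most $\eta/4$. It therefore suffices to bound $\mathbb EX$ for finitely supported $P$, where

$$X=n\sup_{u\text{ consistent}}P(u\ge t-\eta)\le n.$$

Let $\mathcal E$ be the event that the whole support does not fail at level $y_0$. If $y_0>n$, it always holds. Otherwise Lemma 3 with $m=16n^2$ gives $\Pr(\mathcal E^c)\le1/n$. On $\mathcal E$ we have $X\le y_0$, which proves the first bound.

Take $Z$ from Lemma 2 with $\varepsilon=2y_0/n$, independently of $S$. On $\mathcal E$, that lemma applies to every consistent $u$. Suppose also that $X>y+1$ for an integer $1\le y\le y_0$. Then $Z$ fails at level $y$ with probability at least $n^{-s}$ over $Z$.

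Lemma 3 applies to every realization of $Z$ with $m=m_1$. Averaging over $Z$ and applying Markov's inequality over $S$ gives

$$\Pr(\mathcal E,\ X>y+1)\le e^{T-y},\qquad T=s\log n+H(m_1)+\log6.$$

For $y>y_0$ the left side is zero. Consequently,

$$\mathbb EX\le1+2+\sum_{y\ge1}\min\{1,e^{T-y}\}\le T+4.\qquad∎$$

**Lemma 5.** *(a) Under Eq. (4), $H(m)\le C_{\Lambda,\eta}\log(2m+1)$, where $C_{\Lambda,\eta}$ depends only on $\Lambda$ and $\eta$.*

*(b) Let $\mathcal U$ consist of the functions $\min\{1,\|f-\mu\|\}$, where $f\in\mathcal F_{q,r}(\Lambda)$ and $\mu$ is a unit vector in the range of $W^1$. Then $H(m)\le Cqr\Lambda^2\eta^{-2}\log^2(2m/\eta)$.*

*Proof.* Fix points $x_1,\dots,x_m$.

(a) We truncate singular values as in Magen & Shamir (2023), and cover linear functions by a perceptron argument as in Zhang (2002). Put $\nu=\eta/24$, $k=\lceil\Lambda^2/\nu^2\rceil$ and $\gamma=\nu/(\Lambda\sqrt k)$. Let $v_1,\dots,v_k$ be the leading right singular vectors of $W$, padded with zeros if necessary. The remaining singular values are at most $\nu$, so

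$$|u(x)-u(x')|\le\Lambda\sqrt k\max_i|\langle v_i,x-x'\rangle|+2\nu.$$

Start from $\tilde v_i=0$. While some $x_j$ has $|\langle v_i-\tilde v_i,x_j\rangle|>\gamma$, add $\pm\gamma x_j$ to $\tilde v_i$, with the sign of that inner product. Each step decreases $\|v_i-\tilde v_i\|^2$ by at least $\gamma^2$. Hence there are at most $(2m+1)^{k/\gamma^2}$ possible final tuples $(\tilde v_i)_i$.

Group the points by the vector $(\lfloor\langle\tilde v_i,x_j\rangle/\gamma\rfloor)_i$. There are at most $(2/\gamma+4)^k$ groups, and $u$ varies by at most $5\nu$ in each. Assigning a multiple of $\nu$ in $[0,1]$ to each group approximates $u$ within $6\nu=\eta/4$. The number of assignments is bounded in terms of $\Lambda$ and $\eta$.

(b) Identify the range of $W^1$ isometrically with a subspace of $\mathbb R^r$. For a standard Gaussian $\omega\in\mathbb R^r$, we have $\|z\|=\sqrt{\pi/2}\,\mathbb E|\langle\omega,z\rangle|$. The function $\langle\omega,f\rangle$ is a scalar ReLU network whose Frobenius norms have product at most $\|\omega\|\Lambda$.

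Let $\sigma_i$ be independent signs. Theorem 1 of Golowich et al. (2018) states that scalar depth-$q$ ReLU networks $h$ with product at most $M$ satisfy

$$\mathbb E\sup_h\sum_i\sigma_ih(x_i)\le(\sqrt{2q\log2}+1)M\sqrt m.$$

Apply the contraction inequality to $\min\{1,\cdot\}$, move $\mathbb E_\omega$ outside the supremum, and apply contraction to $|\cdot|$. This gives

$$\mathbb E\sup_u\sum_i\sigma_iu(x_i)\le\sqrt{\pi/2}\ \mathbb E\|\omega\|\,\big[(\sqrt{2q\log2}+1)\Lambda+1\big]\sqrt m\le4\Lambda\sqrt{qrm}.$$

If the points are shattered with margin $\eta/16$, the left side is at least $m\eta/16$. So at most $D=Cqr\Lambda^2/\eta^2$ points can be shattered with that margin.

Finally, suppose a $[0,1]$-valued class shatters at most $D\ge1$ points with margin $\epsilon/4$. Then its log covering number on $m$ points, in the maximum norm at radius $\epsilon\le1$, is at most $CD\log^2(2m/\epsilon)$ (Alon et al., 1997; Anthony & Bartlett, 1999, Theorem 12.8). Take $\epsilon=\eta/4$. ∎

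### A.2 Main Analysis

Put $t=\sin\theta$. For a unit vector $\mu$, the condition $\angle(z,\mu)\ge\theta$ implies $\|z-\mu\|\ge t$.

**Proof of Proposition 1.** *Upper bound.* For $f\in\mathcal G(\Lambda)$, the function $u=\min\{1,\|f-\mu\|\}$ satisfies Eq. (4) with $b=1$. It vanishes on $S$ under collapse. The definition of $s$ gives $1+t\sqrt{s+1}>\Lambda$, so Eq. (5) holds for some $\eta$ depending only on $\Lambda$ and $\theta$. Lemma 5(a) gives $y_0=O(\log n)$, then $m_1=O(\log^2n)$, and finally $H(m_1)=O(\log\log n)$. Lemma 4 completes the bound.

For inexact collapse, use $u=\min\{1,[\|f-\mu\|-\rho]_+\}$, with $b=1-\rho$ and threshold $\sin\theta-\rho$.

*Lower bound.* We may assume $s\ge1$. Put

$$\Lambda_0=1+t\sqrt s\le\Lambda,\qquad\alpha^2=1/\Lambda_0,\qquad\beta^2=t\sqrt s/\Lambda_0.$$

For large $n$, let $L=\log n-3\log\log n$ and $N=\lceil n/L\rceil$. Let $P$ be uniform on the unit vectors $x_j=\alpha e_0+\beta e_j$ for $1\le j\le N$.

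The number of atoms missing from $S$ has mean $N(1-1/N)^n\ge(1-o(1))\log^2n$. Its variance is at most its mean, because $(1-2/N)^n\le(1-1/N)^{2n}$. By Chebyshev's inequality, with probability $1-O(\log^{-2}n)$ there is a set $J$ of $s$ missing indices.

In $\mathbb R^2$, let $\mu=(1,0)^\top$ and $v=(-\sin\theta,\cos\theta)^\top$. Set

$$W^q=\frac1\alpha\,\mu e_0^\top+\frac t\beta\,v\sum_{j\in J}e_j^\top,$$

and let all other layers be the $2\times2$ identity. Then $\|W^q\|_F^2=\alpha^{-2}+st^2\beta^{-2}=\Lambda_0^2$.

The image of $x_j$ is $\mu$ for $j\notin J$. For $j\in J$ it is $\mu+tv=\cos\theta\,(\cos\theta,\sin\theta)^\top$. Both vectors are nonnegative, so the ReLUs leave them unchanged. The map collapses $S$ and places mass $s/N$ at angle $\theta$. Hence

$$E_n\ge\big(1-O(\log^{-2}n)\big)\frac sN=\frac{s\log n-O(\log\log n)}n.$$

*Frobenius products with $q\ge3$.* Use $s=s_q$, again assuming $s\ge1$. Define

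$$\Lambda_0^{2/q}=1+(st^2)^{1/q},\qquad\alpha^2=\Lambda_0^{-2/q},\qquad\beta^2=1-\alpha^2,$$

so that $\Lambda_0\le\Lambda$. Define $P$ and $J$ as before. Let $W^q$ have rows $\alpha e_0^\top$ and $\beta s^{-1/2}\sum_{j\in J}e_j^\top$. Let $W^l=\operatorname{diag}(\alpha,\beta)$ for $3\le l<q$, let $W^2=\Lambda_0[\alpha\mu,\ \beta v]$, and let $W^1=I$. The norm product is $\Lambda_0$. Since $\Lambda_0\alpha^q=1$ and $\Lambda_0\beta^q=t\sqrt s$, the outputs are again $\mu$ and $\mu+tv$.

*Full NC.* In the two-layer example, add $K-1$ classes, each concentrated on a new unit coordinate vector and copied by a new hidden unit. This adds $K-1$ to $\|W^2\|_F^2$. Let $W^1$ send the $K$ orthonormal hidden class means to a unit simplex equiangular tight frame. Let it send the remaining hidden coordinate to a unit vector orthogonal to the frame. Then $\|W^1\|_2^2=K/(K-1)$, and the escaping features still lie at angle $\theta$. ∎

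**Proof of Proposition 2.** Under collapse, $\mu$ lies in the range of $W^1$, so we may use the class of Lemma 5(b). Take $s=\lfloor(1+\xi)\chi\rfloor$ and $\eta=\xi t/32$. Eq. (5) holds because $(1-\xi/4)^2(1+\xi)\ge1$. Since $\Lambda/\eta=32\sqrt{\bar\chi}$, we have

$$H(m)\le Cqr\bar\chi\log^2(2m\bar\chi),\qquad y_0\le Cqr\bar\chi\log^2(2n\bar\chi),\qquad\log\Gamma\le C\bar\chi\log(2\bar\chi).$$

The first bound of Lemma 4 with $\xi=1$ gives Eq. (1). The same estimates give

$$\log(2m_1\bar\chi)\le C\big[\bar\chi\log(2\bar\chi)+\log(qr\log3n)\big],$$

so its second bound gives Eq. (2). ∎

**Proof of Proposition 3.** *Linearly independent hidden features.* We use the Hadamard-power argument for kernel eigenvalues, as in Oymak & Soltanolkotabi (2020). Let $\ell=\lceil16\log N\rceil$. Hoeffding's inequality and a union bound give $z_1,\dots,z_N\in\{\pm\ell^{-1/2}\}^\ell$ with pairwise inner products at most $1/2$ in absolute value. Let $G$ be their Gram matrix.

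For $w$ uniform on the unit sphere of $\mathbb R^\ell$, the arc-cosine formula (Cho & Saul, 2009) gives

$$\mathbb E[w^\top z_i]_+[w^\top z_j]_+=\frac{k(G_{ij})}\ell,\qquad k(y)=\frac{\sqrt{1-y^2}+y(\pi-\arccos y)}{2\pi}.$$

We have $k(0),k'(0)>0$ and $k''(y)=(2\pi)^{-1}(1-y^2)^{-1/2}$. So all Taylor coefficients of $k$ are nonnegative, and the coefficient of $y^j$ is at least $cj^{-5/2}$ for even $j\ge2$. The series converges to $k$ on $[-1,1]$.

Every entrywise power $G^{\circ j}$ is positive semidefinite. For $j\ge\ell$ we have $N2^{-j}\le1/2$, so diagonal dominance gives $G^{\circ j}\succeq I/2$. Summing over even $j\ge\ell$, the kernel matrix above has least eigenvalue at least $c\ell^{-5/2}$.

Let $V$ have sufficiently many independent copies of $w$ as rows, scaled so that $\|V\|_F=1$. By the law of large numbers, some realization satisfies

$$\Phi^\top\Phi\succeq c\ell^{-5/2}I,\qquad\Phi=\big([Vz_1]_+,\dots,[Vz_N]_+\big).\tag{10}$$

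*Distribution.* Give mass $1/n$ to each unit vector $x_i=2^{-1/2}(1,[z_i]_+,[-z_i]_+)$. Give the remaining mass to $2^{-1/2}(1,0,0)$. The expected total mass of the atoms $x_i$ missing from $S$ is $(N/n)(1-1/n)^n\ge N/(4n)$.

Define $Y\in\mathbb R^{(r-1)\times N}$ as follows. Column $i$ is zero if $x_i\in S$. Otherwise it is $\tan\theta$ times a coordinate vector, with each coordinate used at most $\lceil N/(r-1)\rceil$ times. Then $YY^\top$ is diagonal, and

$$\|Y\|_2^2\le\tan^2\theta\,\lceil N/(r-1)\rceil.$$

*Network.* Put $\gamma=(2\ell)^{-(q-2)/2}$ and $A=(2/\gamma)\,Y(\Phi^\top\Phi)^{-1}\Phi^\top$. Use the block-diagonal matrices

$$W^l=\operatorname{diag}\big(1,(2\ell)^{-1/2}I_{2\ell}\big)\quad(3\le l\le q),$$

$$W^2=\operatorname{diag}\big(1,\,2^{-1/2}[V,-V]\big),\qquad W^1=\operatorname{diag}(\sqrt2,A).$$

The last hidden layer maps $x_i$ to $(2^{-1/2},\frac\gamma2[Vz_i]_+)$. Hence $f(x_i)=(1,Ye_i)$, and the remaining atom maps to $\mu=(1,0)$. So $f$ collapses $S$, and every missing $x_i$ is mapped to angle $\theta$.

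The rank of $W^1$ is at most $r$, and every other layer has Frobenius norm $\sqrt2$. The norm product is therefore $2^{(q-1)/2}\max\{\sqrt2,\|A\|_2\}$. By Eq. (10),

$$\|A\|_2^2\le C(2\ell)^{q-2}\ell^{5/2}\tan^2\theta\,\lceil N/(r-1)\rceil.$$

The assumption $\Lambda\ge2^{q/2}$ and Eq. (3), with a sufficiently large absolute constant, make the norm product at most $\Lambda$. ∎
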